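\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\def\E{\mathbb E}\def\R{\mathbb R}\def\T{\mathbb T}\def\Z{\mathbb Z}\def\V{\mathbb V}
\def\Mc{\mathcal M}\def\Tc{\mathcal T}\def\Cc{\mathcal C}\def\Gc{\mathcal G}
\def\Ec{\mathcal E}\def\Rc{\mathcal R}\def\Pc{\mathcal P}
\def\d{\mathrm d}\def\eps{\varepsilon}\def\bk{\mathbf k}\def\J{\mathrm J}
\def\Rem{\mathrm{Rem}}\def\Loss{\mathrm{Loss}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning mean-field control from a single policy\\ in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

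\begin{document}
\maketitle

\begin{abstract}
A population of $N$ interacting diffusions follows one randomised policy for $K$ episodes, and $n$ of its agents are recorded. The drift, volatility and costs are unknown smooth functions of the state, action and distribution. We show that the cumulants of the empirical measure represent the measure derivatives of these coefficients, to every order. When agents interact $q+1$ at a time and $N$ is large, this yields a globally $\epsilon$-optimal policy from $N^{2q}n^{-q-1}\epsilon^{-2-o(1)}$ episodes, without convexity and without trying a second policy. This number is minimax optimal, and no number suffices if $n\le q$. For general smooth interactions, the same budget is necessary and sufficient for the $q$-th derivative of the objective in the policy. The global optimum then costs $N^{\Theta(\log(1/\epsilon))}$ episodes for analytic interactions, and at least exponentially many for smooth ones.
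\end{abstract}

\section{Introduction}

In {\it mean-field control} (MFC), a planner chooses one policy for a large population of interacting agents so as to minimise their average cost, see \cite{CD}. Frikha, Germain, Lauri\`ere, Pham and Song \cite{FGLPS} brought the continuous-time {\it reinforcement learning} of \cite{WZZ,JZ} to this problem. In their approach, agents explore by drawing their actions independently, and the planner watches representative agents, with no simulator of the distribution. Their policy gradient contains a term $\mathcal H_\theta$ built from the derivative of the value function in the measure. This term raises a basic difficulty. Independent randomisation averages out, so a policy produces a single flow of distributions, and values along one flow do not determine a derivative in the measure.

Later methods move the distribution on purpose. They use random initial laws \cite{PW}, test policies \cite{WY}, common randomness \cite{BK}, or perturbations of the measure passed to a simulator. For the last approach, mean-square error bounds are known in discrete time \cite{MPR,JMHP}. Even with free experiments, MFC can be exponentially hard to learn \cite{HHK}. We return to the question behind \cite{FGLPS}: {\it can the social optimum be learnt by watching agents who only randomise their own actions, and at what price?}

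The answer depends on the size $N$ of the population, which the mean-field limit discards. Suppose that $n$ agents are recorded during $K$ episodes of one policy, and that the coefficients are polynomials of degree $q$ in the measure, with unknown smooth kernels. We prove that the smallest achievable gap to the {\it global} optimum is
\begin{equation}\label{rate}
\min\Big\{1,\ \Big(\frac{N^{2q}}{K\,n^{q+1}}\Big)^{1/2}\Big\}\qquad\text{if } n\ge q+1,
\end{equation}
up to an additive term $1/N$ and an arbitrarily small loss in the exponent. If $n\le q$, the gap does not decrease to zero with $K$. The recorded populations fluctuate at scale $N^{-1/2}$ around one flow, whereas the optimal flow may lie at a distance of order one from it. No coverage of the space of distributions is assumed, and the volatility may depend on both the action and the distribution.

For arbitrary smooth coefficients, \eqref{rate} is the minimax error for the $q$-th derivative of the objective in the policy. The case $q=1$ is the full policy gradient, including $\mathcal H_\theta$. We also solve this estimation problem when the planner may perturb the common policy within a radius $\rho$. The error then depends on $\rho$ through $\rho+\sqrt n/N$ only. Thus, at every order, natural fluctuations are worth a deliberate experiment of radius $\sqrt n/N$.

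The closest statistical works estimate the drift along the flow from one realisation \cite{DMH}, or pairwise kernels from fully observed replicas under a coercivity condition \cite{LMT,WSL}. For $q=1$, the factor $(n/N)^2$ is the one in Lacker's sharp propagation of chaos \cite{L}. Our method builds on several known ideas. Reading a response from fluctuations is the fluctuation--dissipation principle \cite{Ku}. Low interaction order is used for extrapolation in causal inference \cite{CEY}. Cumulant bounds of optimal order for pairwise systems are proved in \cite{D,HR,BD}, and our Lemma \ref{cum} follows the strategy of \cite{BD}, based on \cite{CST}. To our knowledge, the inversion of these cumulants at all orders for general coefficients, the rate \eqref{rate} for control, and the threshold $n=q+1$ are new.

Section \ref{sec:model} describes the model and the records. Section \ref{sec:grad} gives the cumulant representation, the algorithm and the rate for policy derivatives. Section \ref{sec:opt} treats the global optimum. The two examples of Section \ref{sec:ex} prove the lower bounds, and the remaining proofs are in the appendices.

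\medskip
\noindent{\bf Notations.} We work on $\T=(\R/2\pi\Z)^d$, with normalised Lebesgue measure $\d x$, and identify measures with their densities. The set of probability measures is $\Pc$, and $\ip{\phi,\mu}=\int\phi\,\d\mu$. Let $(e_k)_{k\in\Z^d}$ be the real orthonormal trigonometric basis, with $e_0=1$. For a frequency, a tuple of frequencies or a polynomial, $|\cdot|$ is the largest absolute value of an entry or coefficient. Joint cumulants are denoted by $\kappa$, and $[\,\cdot\,]_q$ is the Taylor polynomial of degree $q$ at the origin.

A function $F$ on $\Pc$ is {\it smooth} if it has linear functional derivatives $\delta^jF(\mu)(y_1,\dots,y_j)$ of all orders, with jointly continuous derivatives of all orders in $y$. We normalise them to have zero $\d x$-integral in each $y_l$. The norm $\|F\|_s$ is the largest supremum norm of a derivative of total order at most $s$ in $\mu$, $y$, and $(t,x)$ when present.

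\section{Exploratory formulation with a finite population}\label{sec:model}

Fix a horizon $T$ and a finite action set $A$. A {\it model} $M=(b,\Sigma,f,g,\mu_0)$ consists of a drift $b$, a covariance matrix $\Sigma$ and a running cost $f$, all functions of $(t,x,\mu,a)$, together with a terminal cost $g(x,\mu)$ and an initial density $\mu_0$. A {\it policy} is a measurable kernel $\pi(a|t,x)$. We write $h_\pi=\sum_a\pi(a|\cdot)h(\cdot,a)$. The flow and the cost of $\pi$, at temperature $\lambda\ge0$, are given by
\begin{align}
\partial_t\mu^\pi_t&=\tfrac12\sum_{i,j}\partial_{ij}\big(\Sigma^{ij}_\pi(t,\cdot,\mu^\pi_t)\mu_t^\pi\big)-\mathrm{div}\big(b_\pi(t,\cdot,\mu^\pi_t)\mu^\pi_t\big),\qquad\mu_0^\pi=\mu_0,\label{FP}\\
J_M(\pi)&=\int_0^T\Big\langle f_\pi(t,\cdot,\mu_t^\pi)+\lambda\sum_a(\pi\log\pi)(a|t,\cdot),\,\mu_t^\pi\Big\rangle\d t+\ip{g(\cdot,\mu_T^\pi),\mu_T^\pi}.\nonumber
\end{align}
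Since the flow is deterministic, letting policies depend on $\mu$ would not lower the infimum.

\begin{Assumption}\label{ass}
(i) For a given sequence $R=(R_s)_{s\ge0}$, the unknown model belongs to the class $\Mc$ defined by
\[
\|b\|_s,\ \|\Sigma\|_s,\ \|f\|_s,\ \|g\|_s,\ \|\mu_0\|_s\le R_s\quad(s\ge0),\qquad \Sigma\ge R_0^{-1}I,\qquad\mu_0\ge R_0^{-1}.
\]
(ii) We are given policies $\pi_\theta$, for $\theta$ in the closed unit ball of $\R^D$, which are positive and smooth in $(\theta,t,x)$.
\end{Assumption}

This assumption holds throughout. We set $\J_M(\theta)=J_M(\pi_\theta)$ and $\mu_t=\mu_t^{\pi_0}$. Parabolic regularity and the maximum principle show that $\mu_t(x)$ is smooth in $(t,x)$ and bounded away from zero, uniformly over $\Mc$. We fix an integer $q\ge1$ and an arbitrary $\eta\in(0,1)$. Constants $c,C>0$ may depend on $q,\eta,d,T,A,\lambda,R$ and the given policies. They never depend on $M$, $N$, $n$, $K$ or the radius $\rho$ below.

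In an {\it episode} under $\pi=\pi_\theta$, agents $i=1,\dots,N$ start independently from $\mu_0$, and $X^i=X_0^i+\sum_aY^{i,a}$ with $Y_0^{i,a}=0$ and
\begin{equation}\label{sys}
\d Y_t^{i,a}=\pi(a|t,X_t^i)\,b(t,X_t^i,\mu_t^N,a)\,\d t+\big(\pi(a|t,X_t^i)\,\Sigma(t,X_t^i,\mu_t^N,a)\big)^{1/2}\d W_t^{i,a}.
\end{equation}
Here $\mu_t^N=N^{-1}\sum_i\delta_{X_t^i}$, and the $W^{i,a}$ are independent Brownian motions. The process $Y^{i,a}$ is the displacement accumulated while playing $a$. This is the random measure description of continuously resampled actions \cite{BT}, which we take as the definition of the system.

The {\it record} of agent $i$ consists of $X_0^i$, the paths $Y^{i,a}$, the running costs $f(t,X_t^i,\mu_t^N,a)$ and the terminal cost $g(X_T^i,\mu_T^N)$. Only agents $1,\dots,n$ are recorded, and $N$ is known. A {\it learner of radius} $\rho\in[0,1]$ runs $K$ episodes. Before each one it chooses a parameter with $|\theta|\le\rho$, using past records and its own randomness. The case $\rho=0$ is that of a single policy. Our rates are expressed through
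\begin{equation}\label{eps}
\eps_q=\frac1{\sqrt{Kn}\,(\rho+\sqrt n/N)^q},\qquad \bar\eps_q=\eps_q+\frac1N .
\end{equation}

\section{Policy gradient from fluctuations}\label{sec:grad}

In the first two subsections, all episodes are run under $\pi_0$.

\subsection{Cumulant representation}

Fix a cut-off $L\ge2$ and let $m_t=(\ip{e_k,\mu_t^N})_{0<|k|\le L}$. Weighting episodes by $e^{Nw\cdot m_t}$ displaces the population by an amount of order $w$, as an experiment would. These weights are too degenerate to be used directly, but their Taylor coefficients are cumulants. For a bounded random variable $Z$, set
\begin{equation}\label{tilt}
\Tc_t[Z](w)=\bigg[\frac{\E[Ze^{Nw\cdot m_t}]}{\E[e^{Nw\cdot m_t}]}\bigg]_q=\sum_{r=0}^q\frac{N^r}{r!}\,\kappa(Z,\underbrace{w\cdot m_t,\dots,w\cdot m_t}_{r}).
\end{equation}
This belongs to the space $\V$ of polynomials of degree at most $q$ in variables indexed by $0<|k|\le L$. Define the displacement $\Psi_t$ and a linear map $\Cc_t$ on $\V$ by
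\[
\Psi_t=\Tc_t[m_t]-\E[m_t],\qquad \Cc_tP=[P\circ\Psi_t]_q .
\]
For a smooth $F$, the object to be recovered is
\[
P_t[F](z)=\big[F(\mu_t+z\cdot e)\big]_q\in\V,\qquad z\cdot e=\sum_{0<|k|\le L}z_ke_k .
\]
It encodes the Fourier coefficients of $\delta^jF(\mu_t)$ up to frequency $L$, for all $j\le q$.

\begin{Theorem}\label{rep}
There is an integer $\gamma_0$ with the following property. If $L\ge2$, $N\ge L^{\gamma_0}$ and $t\in[0,T]$, then $\Cc_t$ is invertible and $\|\Cc_t^{-1}\|\le L^{\gamma_0}$. Moreover, for every smooth $F$ and every integer $s\ge0$,
\begin{equation}\label{repeq}
\Big|P_t[F]-\Cc_t^{-1}\Tc_t\big[F(\mu_t^N)\big]\Big|\le C_sL^{\gamma_0}\Big(\frac{\|F\|_{\gamma_0}}N+\frac{\|F\|_{s+\gamma_0}}{L^{s}}\Big).
\end{equation}
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{app:rep}. \hfill$\Box$

\subsection{An offline algorithm}

The coefficients in \eqref{tilt} concern the whole population, but $q+1$ agents suffice to estimate them without bias. Let $\xi_0^i,\dots,\xi_r^i$ be real variables attached to agent $i$, jointly exchangeable in $i$, and let $\bar\xi_l=N^{-1}\sum_{i\le N}\xi_l^i$. Take $r+1$ independent episodes, labelled $j=0,\dots,r$, and a primitive $(r+1)$-th root of unity $\omega$. Set $\tilde\xi_l^i=\sum_j\omega^j\xi_l^{i,(j)}$ and
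\begin{equation}\label{est}
\hat\kappa=\frac1{(r+1)N}\sum_{i_0,\dots,i_r=1}^n\frac{(N)_p}{(n)_p}\prod_{l=0}^r\tilde\xi_l^{i_l},\qquad p=\#\{i_0,\dots,i_r\},
\end{equation}
where $(N)_p=N(N-1)\cdots(N-p+1)$. This combines Good's formula for cumulants \cite{G} with the Horvitz--Thompson weights of survey sampling.

\begin{Proposition}\label{var}
Let $r\le q<n\le N$. If $|\xi_l^i|\le B$ and $\|\bar\xi_l-\E\bar\xi_l\|_{L^{2r+2}}\le BN^{-1/2}$ for all $i,l$, then
\[
\E[\hat\kappa]=N^r\kappa(\bar\xi_0,\dots,\bar\xi_r),\qquad\E|\hat\kappa|^2\le CB^{2r+2}\,\frac{N^{2q}}{n^{q+1}} .
\]
\end{Proposition}
\noindent{\bf Proof.} See Appendix \ref{app:var}. \hfill$\Box$

\medskip
Let $h(t,x,\mu)$ be an entry of $b$, $\Sigma$ or $f$ at a fixed action $a$, or the constant $1$. The record of agent $i$ provides a process $H^i$ with
\begin{equation}\label{H}
\d H_t^i=h(t,X_t^i,\mu_t^N)\,\d t+\d(\text{martingale}).
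\end{equation}
For $b$ we use $\d Y^{i,a}/\pi_0(a|t,X^i_t)$, and for $\Sigma$ we use $\d\ip{Y^{i,a}}/\pi_0(a|t,X^i_t)$. The martingales have bounded bracket densities and are orthogonal across agents.

Let $F^{h,k}_t(\mu)=\ip{e_kh(t,\cdot,\mu),\mu}$, and let $(\ell_j)$ be the orthonormal Legendre polynomials on $[0,T]$. We denote by $\mathbf p(M)$ the finite vector made of
\[
\int_0^T\ell_j(t)\,P_t[F_t^{h,k}]\,\d t\quad\text{and}\quad P_T[F_T^{g,k}],\qquad\text{for all such $h$ and all } j,|k|\le\sqrt L .
\]

\medskip
\hrule\smallskip
\noindent{\bf Algorithm 1: Offline cumulant algorithm}
\smallskip\hrule\smallskip
\noindent{\bf Input data}: records of $K$ episodes, order $q$, cut-off $L$, a class $\Mc'\subset\Mc$ containing $M$.
\begin{enumerate}
\item Split the episodes into two halves, and each half into groups of $q+1$. Every cumulant below is estimated by averaging the real part of \eqref{est} over the groups of one half.
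\item From the first half, estimate $\Psi_t$ for each $t$ and form the corresponding map $\hat\Cc_t$. Set $B_t=\hat\Cc_t^{-1}$ if this inverse exists and has norm at most $2L^{\gamma_0}$, and $B_t=0$ otherwise.
\item From the second half, estimate \eqref{tilt} with $\xi_0^i=e_k(X_t^i)\,\d H_t^i$. Since \eqref{est} is linear in $\xi_0$, this defines a $\V$-valued It\^o differential $\hat\Tc^{h,k}(\d t)$. Define $\hat\Tc^{g,k}$ at time $T$ with $\xi_0^i=e_k(X_T^i)g(X_T^i,\mu_T^N)$.
\item Let $\hat{\mathbf p}$ have entries $\int_0^T\ell_j(t)B_t\hat\Tc^{h,k}(\d t)$ and $B_T\hat\Tc^{g,k}$.
\end{enumerate}
{\bf Return}: a model $\hat M\in\Mc'$ which minimises $|\mathbf p(\hat M)-\hat{\mathbf p}|$ up to $\bar\eps_q$.
\smallskip\hrule
\medskip

For measurability, $\hat M$ is taken in a fixed countable set whose image is dense in $\mathbf p(\Mc')$. Given two models with flows $\mu,\mu'$ under $\pi_0$, define
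\[
d_q(M,M')=\|\mu-\mu'\|_\infty+\max_{h,\ 0\le j\le q}\ \sup_{t,x,y}\big|\delta^jh(t,x,\mu_t)(y)-\delta^jh'(t,x,\mu'_t)(y)\big|.
\]
Here and below, a maximum over $h$ covers the entries of $b,\Sigma,f$ at every action, and $g$ at $t=T$.

\begin{Theorem}\label{jet}
Let $\rho=0$ and $q+1\le n\le N$. For a suitable $L$, Algorithm 1 satisfies
\[
\sup_{M\in\Mc'}\E\big[d_q(\hat M,M)^2\big]^{1/2}\le C\,\bar\eps_q^{\,1-\eta}.
\]
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{app:jet}. \hfill$\Box$

\begin{Remark}[What full records contain]
Let $n=N$ and $N^{q-1}\ll K\ll N^q$. Theorem \ref{jet} recovers the measure derivatives of the drift along the flow up to order $q$. Nothing more can be learnt about the drift. Indeed, suppose that $M,M'\in\Mc$ differ only in their drifts and that $d_q(M,M')=0$. By \eqref{taylor} and Lemma \ref{cum}, the drifts at $(X_t^i,\mu_t^N)$ differ by $O(N^{-(q+1)/2})$ in $L^2$. Girsanov's theorem then bounds the relative entropy of all the records by $CKN^{-q}\to0$.
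\end{Remark}

\subsection{The minimax rate}

Our lower bounds already hold in the following {\it reference setting}:
\begin{equation}\label{ref}
d=2,\qquad A=\{-1,1\},\qquad \pi_\theta(a|t,x)=\tfrac12\big(1-\tfrac12\theta a\sin x_1\big),\quad\theta\in[-1,1],
\end{equation}
where each $R_s$ is large enough for $\Mc$ to contain the models of Section \ref{sec:ex}.

\begin{Theorem}\label{grad}
(i) Let $q+1\le n\le N$, $\rho\in[0,1]$ and $K\ge C$. There is a learner of radius $\rho$ whose output $\hat G$ satisfies
\[
\sup_{M\in\Mc}\E\big[|\hat G-\nabla_\theta^q\J_M(0)|^2\big]^{1/2}\le C\,\bar\eps_q^{\,1-\eta}.
\]
(ii) In the reference setting, for all $1\le n\le N$ and $K\ge1$, every learner of radius $\rho$ satisfies
\[
\sup_{M\in\Mc}\E\big|\hat G-\nabla_\theta^q\J_M(0)\big|\ge c\min(1,\eps_q).
\]
If $\rho=0$ and $n\le q$, the right-hand side can be replaced by $c$.
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{app:ctrl} for (i) and Section \ref{sec:ex} for (ii). \hfill$\Box$

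\section{The global optimum: polynomial case and beyond}\label{sec:opt}

In this section $\rho=0$, and the learner must output a policy in a set $\Pi$. The policies in $\Pi$ need not be related to $\pi_0$.

\begin{Assumption}\label{assPi}
Either the policies in $\Pi$ are uniformly Lipschitz in $x$, or $\Sigma$ does not depend on the action for any model in $\Mc'$. In the second case, $\Pi$ may be the set of all policies.
\end{Assumption}

Define the minimax loss, with the infimum taken over learners, by
\[
\Loss(\Mc')=\inf_{\hat\pi}\sup_{M\in\Mc'}\E\Big[J_M(\hat\pi)-\inf_{\pi\in\Pi}J_M(\pi)\Big].
\]
We measure the nonlinearity of a model by its Taylor remainder
\[
\Ec_q(M)=\max_h\sup_{t,\ \mu,\nu\in\Pc}\Big\|h(t,\cdot,\mu)-\sum_{j=0}^q\frac1{j!}\big\langle\delta^jh(t,\cdot,\nu),(\mu-\nu)^{\otimes j}\big\rangle\Big\|_{C^1(\T)} .
\]
The class $\Mc_q=\{M\in\Mc:\Ec_q(M)=0\}$ consists of $(q+1)$-body interactions. Its coefficients have the form $\int k(t,x,y_1,\dots,y_q,a)\,\mu^{\otimes q}(\d y)$, with unknown smooth kernels $k$.

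\begin{Theorem}\label{opt}
(i) Let Assumption \ref{assPi} hold and $q+1\le n\le N$. Then
\[
\Loss(\Mc')\le C\,\bar\eps_q^{\,1-\eta}+C_0\sup_{M\in\Mc'}\Ec_q(M),
\]
where $C_0$ does not depend on $q$ or $\eta$. The bound is attained by any $\hat\pi\in\Pi$ which is $\bar\eps_q$-optimal for the output $\hat M$ of Algorithm 1. The last term vanishes when $\Mc'\subset\Mc_q$.

\noindent(ii) In the reference setting, let $\lambda=0$ and $\Mc'=\{M\in\Mc_q:\Sigma=I\}$, and let $\Pi$ contain the translates in $x_1$ of all the $\pi_\theta$. Then
\[
\Loss(\Mc')\ge c\min(1,\eps_q)\quad\text{for all } n\le N,\qquad\Loss(\Mc')\ge c\quad\text{if } n\le q .
\]
\end{Theorem}
\noindent{\bf Proof.} See Appendix \ref{app:ctrl} for (i) and Section \ref{sec:ex} for (ii). \hfill$\Box$

\medskip
If a fixed fraction of the population is recorded, a given accuracy thus costs $\Theta(N^{q-1})$ episodes. If only $q+1$ agents are recorded, it costs $\Theta(N^{2q})$. Since the theorem holds at every order, it also applies to interactions of infinite order.

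\begin{Corollary}\label{cor}
In the reference setting, let $\lambda=0$, let $\Pi$ be the set of all policies, and let $\Mc^\circ=\{M\in\Mc:\Sigma=I\}$.

\noindent(i) Fix $\tau\in(0,1)$ and consider the analytic class $\Mc_{\rm an}=\{M\in\Mc^\circ:\Ec_j(M)\le\tau^j\text{ for all }j\ge1\}$. Let $K=\lceil N^\alpha\rceil$ with $\alpha\ge3$, and let $n\le N$ tend to infinity with $N$. Then, with constants independent of $\alpha$,
\[
e^{-C\alpha}\le\liminf_{N\to\infty}\Loss(\Mc_{\rm an})\le\limsup_{N\to\infty}\Loss(\Mc_{\rm an})\le Ce^{-c\alpha}.
\]
(ii) We have $\Loss(\Mc^\circ)\ge c$ whenever $K\le e^{cN}$, even for $n=N$.
\end{Corollary}
\noindent{\bf Proof.} For the upper bound, apply Theorem \ref{opt}(i) with $q=\lceil\alpha/2\rceil-1$, for which $\bar\eps_q\to0$. The lower bounds are proved in Section \ref{sec:ex1}. \hfill$\Box$

\begin{Remark}[Scope]
The upper and lower bounds match up to $\eta$ when $\eps_q\ge1/N$. The term $1/N$ is the order of the bias of the mean-field approximation, and we do not claim that it is necessary. The results count episodes. They do not address the cost of computing $\hat M$ or of solving the fitted control problem.
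\end{Remark}

\section{Two examples}\label{sec:ex}

We work in the setting \eqref{ref}, with $\Sigma=I$, $f=0$ and $\mu_0=1+\frac12\cos x_2$. In both examples the first coordinate has drift $a$. Under $\pi_\theta$ it is therefore an autonomous diffusion with drift $-\frac\theta2\sin x_1$ and uniform initial law. Its density is
\begin{equation}\label{dens}
1+\theta(1-e^{-t/2})\cos x_1+O(\theta^2).
\end{equation}
We use Le Cam's two-point argument \cite{Ts}. Suppose that the laws of the data under two models are within $1/2$ in total variation, and that the two losses of every decision add up to at least $\Delta$. Then one of the two expected losses is at least $\Delta/4$.

\subsection{Example 1: an interaction in the drift}\label{sec:ex1}

Let $\zeta(\mu)=\int e^{\mathrm ix_1}\mu(\d x)$. For small $|\beta|$, define $M_\beta\in\Mc_q$ by
\[
b(x,\mu,a)=\big(a,\ \beta\,\mathrm{Re}\,\zeta(\mu)^q\big),\qquad g(x)=\sin x_2 .
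\]
The harmonic polynomial $\mathrm{Re}\,\zeta^q$ is chosen so that, under $\pi_0$, the unrecorded agents contribute nothing to its conditional mean.

\begin{Proposition}\label{KL}
Let $\mathbb P_\beta$ be the law of the data of a learner of radius $\rho$ under $M_\beta$, with $|\beta|\le1$. Then $\mathrm{KL}(\mathbb P_\beta|\mathbb P_0)\le C\beta^2/\eps_q^2$.
\end{Proposition}
\noindent{\bf Proof.} See Appendix \ref{app:KL}. \hfill$\Box$

\medskip
Take $\beta=c\min(1,\eps_q)$. By Pinsker's inequality, $\mathbb P_\beta$ and $\mathbb P_{-\beta}$ are within $1/2$ in total variation. In the mean-field limit the second coordinate has a deterministic drift. Apart from the entropy term, this gives
\[
J_{M_\beta}(\pi)=\tfrac14e^{-T/2}\sin\big(\beta I_\beta(\pi)\big),\qquad I_\beta(\pi)=\int_0^T\mathrm{Re}\,\zeta(\mu_t^\pi)^q\,\d t .
\]
For $\pi_\theta$, neither $I_\beta$ nor the entropy depends on $\beta$. By \eqref{dens}, $I_\beta(\pi_\theta)=c'\theta^q+O(\theta^{q+1})$ with $c'>0$. The $q$-th derivatives of $\J_{M_{\pm\beta}}$ at $0$ thus differ by a positive multiple of $\beta$. This proves the first bound in Theorem \ref{grad}(ii).

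Now let $\lambda=0$. Under $\pi_1$, the quantity $\zeta_t=\zeta(\mu_t^{\pi_1})$ is real by symmetry. It is positive for $t>0$, because $\dot\zeta_t=-\frac12\zeta_t+\frac12\ip{\sin^2x_1,\mu_t^{\pi_1}}$. Hence $I_\beta(\pi_1)\ge c_1^q$ for some $c_1>0$ independent of $q$. Translating $\pi_1$ by $1/(2q)$ of a period changes the sign of $I_\beta$. It follows that $\inf_\Pi J_{M_{\pm\beta}}\le-c\beta c_1^q$.

For an arbitrary policy, Lemma \ref{stab} gives $|I_\beta(\pi)-I_{-\beta}(\pi)|\le Cq\beta$, so that $J_{M_\beta}(\pi)+J_{M_{-\beta}}(\pi)\ge-Cq\beta^2$. The two losses therefore add up to at least
\begin{equation}\label{gap}
c\,\beta c_1^q-Cq\beta^2,
\end{equation}
where $c,C$ do not depend on $q$ once $R$ is fixed. Decreasing the constant in the choice of $\beta$ proves the first bound in Theorem \ref{opt}(ii).

For Corollary \ref{cor}(i), take $q=\lceil\alpha\rceil+2$ and $\beta=c_2^q$ with $c_2\le\tau/3$ small. We have $\|\beta\,\mathrm{Re}\,\zeta^q\|_s\le C_s3^{-q}q^s$, which is bounded in $q$. Also, $\Ec_j(M_{\pm\beta})\le3^q\beta\le\tau^j$ for $j<q$, and it vanishes for $j\ge q$. Thus $M_{\pm\beta}\in\Mc_{\rm an}$. Since $\eps_q^2\ge N^{q-1}/K\to\infty$, the two-point argument applies for large $N$, and \eqref{gap} is at least $e^{-Cq}$.

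For Corollary \ref{cor}(ii), replace $\mathrm{Re}\,\zeta^q$ by $\chi(\mathrm{Re}\,\zeta)$. Here $\chi$ is smooth, odd and nondecreasing, vanishes near $0$, and is positive at $\zeta_T$. As above, the two losses add up to a positive constant for a small fixed $\beta$. Under $\pi_0$ the first coordinates are independent and uniform, so Hoeffding's inequality gives $\E[\chi(\mathrm{Re}\,\zeta(\mu_t^N))^2]\le Ce^{-c_3N}$. By Girsanov's theorem, $\mathrm{KL}(\mathbb P_{\pm\beta}|\mathbb P_0)\le C\beta^2KNe^{-c_3N}$. This is small when $K\le e^{c_3N/2}$ and $\beta$ is small.

\begin{Remark}
The model $M_\beta$ has the separable form for which the operator $\mathcal H_\theta$ of \cite{FGLPS} is known. Yet, in the mean-field limit, neither the records under $\pi_0$ nor the flow depend on $\beta$, while for $q=1$ the gradient does. Knowing the operator therefore does not make the gradient learnable at a fixed policy. The two numerical examples of \cite{FGLPS} do not meet this obstruction, since their term $\mathcal H_\theta$ has zero mean.
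\end{Remark}

\subsection{Example 2: an interaction invisible to $q$ agents}

Choose disjoint closed intervals $I_0,\dots,I_q\subset(0,1)$ with centres $u_0,\dots,u_q$, and nonzero smooth functions $\phi_l(x_1)$ supported in $I_l$. We take $\phi_0\ge0$. For $l\ge1$, we take $\phi_l$ odd about $u_l$ and nonnegative to its left. Define $M^\pm\in\Mc_q$ by
\[
b=(a,0),\qquad g^\pm(x,\mu)=\pm\phi_0(x_1)\prod_{l=1}^q\ip{\phi_l,\mu}.
\]

Let $\rho=0$ and $n\le q$, and condition on the recorded paths. At time $T$, one of the $q+1$ intervals contains no recorded agent. If it is $I_0$, all recorded costs vanish. Otherwise it is some $I_l$ with $l\ge1$, and we reflect about $u_l$ the unrecorded agents lying in $I_l$. This preserves their law, which is independent and uniform. It changes the sign of $\ip{\phi_l,\mu_T^N}$ and leaves the other factors unchanged. The records thus have exactly the same law under $M^+$ and $M^-$.

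Apart from a common entropy term, $J_{M^\pm}(\pi)=\pm\prod_{l=0}^q\ip{\phi_l,\mu_T^\pi}$. For the translate of $\pi_\theta$ by $u$, \eqref{dens} shows that this product equals
\[
c'\theta^q\prod_{l=1}^q\sin(u_l-u)+O(\theta^{q+1}),\qquad c'>0 .
\]
The leading coefficient is nonzero at $u=0$, which gives the last assertion of Theorem \ref{grad}. It changes sign at $u=u_1$. For $\lambda=0$, both infima over $\Pi$ are therefore negative, while $J_{M^+}+J_{M^-}=0$. This gives the last assertion of Theorem \ref{opt}.

\appendix

\section{Proof of the cumulant representation}

In the appendices, $\gamma$ denotes an integer which may increase from line to line, but never depends on the smoothness index $s$. Since $L\ge2$, powers $L^\gamma$ absorb constants which do not depend on $s$.

For $\mu,\nu\in\Pc$, let $z_k=\ip{e_k,\mu-\nu}$. For a tuple $\bk=(k_1,\dots,k_j)$ of frequencies in $\Z^d_*=\Z^d\setminus\{0\}$, let $z_\bk=z_{k_1}\cdots z_{k_j}$. Taylor's formula and the Fourier expansion of each $\delta^jF$ give, for all $Q$ and $s$,
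\begin{equation}\label{taylor}
\begin{gathered}
F(\mu)=F(\nu)+\sum_{j=1}^Q\sum_{\bk\in(\Z^d_*)^j}c_\bk z_\bk+\Rem,\qquad|c_\bk|\le C_s\|F\|_{s+Q+1}|\bk|^{-s},\\
|\Rem|\le C_s\|F\|_{s+Q+1}\sum_{\bk\in(\Z^d_*)^{Q+1}}|\bk|^{-s}|z_\bk| .
\end{gathered}
\end{equation}

\subsection{Cumulant bounds}

We use the following regularity theorem of Chassagneux, Szpruch and Tse \cite[Theorem 2.15 of the arXiv version]{CST}. Suppose that the coefficients of a McKean--Vlasov equation and a function $F$ have bounded Lipschitz derivatives in the state and in the measure, in the sense of Lions, up to a given order at least two. Let $U(u,\mu)$ be the value of $F$ at the time-$t$ law of the solution started from $\mu$ at time $u\le t$. Then $U(u,\cdot)$ has the same regularity, with bounds determined by $T$ and those of the data. Moreover, $U$ is $C^1$ in $u$ and solves the backward Kolmogorov equation.

We apply this to the periodic lifts of $b_{\pi_0}$ and $\Sigma_{\pi_0}^{1/2}$, with time as an additional coordinate. Recall that $\partial_\mu^j=\nabla_{y_1}\cdots\nabla_{y_j}\delta^j$, and note that $U$ is linear in $F$. For each $s$ there is thus an $s'$ such that
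\begin{equation}\label{U}
\|U(u,\cdot)\|_s\le C_s\|F\|_{s'} .
\end{equation}

\begin{Lemma}\label{cum}
For all $r,p\ge1$ there are $\gamma,C$ such that, for all $t$, $N$ and smooth $F,F_1,\dots,F_r$,
\begin{gather*}
\big|\kappa\big(F_1(\mu_t^N),\dots,F_r(\mu_t^N)\big)\big|\le CN^{1-r}\prod_l\|F_l\|_\gamma,\\
|\E F(\mu_t^N)-F(\mu_t)|\le CN^{-1}\|F\|_\gamma,\qquad\|F(\mu_t^N)-F(\mu_t)\|_{L^p}\le CN^{-1/2}\|F\|_\gamma .
\end{gather*}
The same bounds hold under every $\pi_\theta$, uniformly in $\theta$.
\end{Lemma}

\noindent{\bf Proof.} \emph{Step 1: the initial time.} Use \eqref{taylor} with $\nu=\mu_0$, $\mu=\mu_0^N$ and $Q=2r$. The $z_k$ are averages of independent, centred and uniformly bounded variables. A joint cumulant of $j$ of them is therefore $O(N^{1-j})$, and the remainders are $O(N^{-r})$ in $L^1$.

By the Leonov--Shiryaev formula \cite{LS}, the joint cumulant of $r$ monomials $z_\bk$ is a sum over those partitions of their factors which connect the $r$ monomials. Each term is the product of the cumulants of the blocks $B$. Connectedness forces $\sum_B(|B|-1)\ge r-1$, so each term is $O(N^{1-r})$. Summing over frequencies proves the first bound at $t=0$. The second bound at $t=0$ follows from \eqref{taylor} with $Q=1$.

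\emph{Step 2: propagation.} Let $U_l$ correspond to $F_l$ as above. By It\^o's formula and the Kolmogorov equation, $U_l(u,\mu_u^N)$ has drift $N^{-1}\Rc U_l$. Its bracket with $U_{l'}(u,\mu_u^N)$ has density $N^{-1}\Gamma(U_l,U_{l'})$. Here
\[
\Rc U=\frac12\int\mathrm{tr}\big(\Sigma_{\pi_0}\partial_\mu^2U(x,x)\big)\mu(\d x),\qquad\Gamma(U,U')=\int\partial_\mu U\cdot\Sigma_{\pi_0}\partial_\mu U'\,\d\mu
\]
are evaluated at $(u,\mu_u^N)$. They are smooth functions of $\mu$, with norms controlled through \eqref{U}. Apply It\^o's formula to $\exp(\sum_lw_lU_l)$, and extract the coefficient of $w_1\cdots w_r$ in the logarithmic derivative of its mean. This gives
\begin{equation}\label{evol}
\frac{\d}{\d u}\kappa(U_1,\dots,U_r)=\frac1N\sum_l\kappa\big(\Rc U_l,(U_i)_{i\ne l}\big)+\frac1N\sum_{l<l'}\kappa\big(\Gamma(U_l,U_{l'}),(U_i)_{i\ne l,l'}\big).
\end{equation}
We claim that, for all $j\ge0$ and $r\ge j+1$, cumulants of order $r$ are bounded by $CN^{-j}\prod_l\|F_l\|_\gamma$ at all times. This is clear for $j=0$. If it holds for $j-1$, it applies to every cumulant on the right of \eqref{evol}. Integrating over $[0,t]$ and using Step 1 proves it for $j$.

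The choice $j=r-1$ is the first bound. The second follows from \eqref{evol} with $r=1$, Step 1 and $U(0,\mu_0)=F(\mu_t)$. The third follows by expressing even moments through cumulants. \hfill$\Box$

\subsection{Proof of Theorem \ref{rep}}\label{app:rep}

\emph{Step 1: the population fluctuates in every direction.} Let $S_t=N\,\mathrm{Cov}(m_t)$. Take $\phi=w\cdot e$ with $\int\phi^2\d x=1$, and set $v(t)=w\cdot S_tw$. Since $\phi$ has zero mean, $v(0)=\mathrm{Var}_{\mu_0}(\phi)\ge R_0^{-1}$. Let
\[
G_t(\mu)=\big\langle b_{\pi_0}\cdot\nabla\phi+\tfrac12\mathrm{tr}(\Sigma_{\pi_0}\nabla^2\phi),\mu\big\rangle .
\]
We have $\mu_t\ge c$ and $\int|\nabla\phi|^2\d x\ge1$. It\^o's formula, the Cauchy--Schwarz inequality and Lemma \ref{cum} then yield
\[
v'(t)=2N\,\mathrm{Cov}\big(\ip{\phi,\mu_t^N},G_t(\mu_t^N)\big)+\E\ip{\nabla\phi\cdot\Sigma_{\pi_0}\nabla\phi,\mu_t^N}\ge-L^\gamma\sqrt{v(t)}+c-L^\gamma/N .
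\]
If $N\ge2L^\gamma/c$, then $v$ increases whenever $\sqrt v<cL^{-\gamma}/2$. After increasing $\gamma$, we obtain $S_t\ge L^{-\gamma}I$ on $[0,T]$.

By Lemma \ref{cum}, $|\Psi_t|\le L^\gamma$. Moreover, $\Psi_t(w)$ equals $S_tw$ plus terms of higher degree. When $\V$ is graded by degree, $\Cc_t$ is thus block triangular, with $q+1$ diagonal blocks $P\mapsto P(S_t\,\cdot)$. As $\dim\V\le L^\gamma$, it follows that $\|\Cc_t^{-1}\|\le L^\gamma$.

\emph{Step 2: the map $\Tc_t$ is almost multiplicative.} Let $z_k=\ip{e_k,\mu_t^N-\mu_t}$, and let $\bk$ have length $j\le2q+1$. Under the probability weighted by $e^{Nw\cdot m_t}$, write the mean of $z_\bk$ as a sum, over partitions of $\{1,\dots,j\}$, of products of cumulants. For a block $B$, the term of degree $r\le q$ in $w$ of this cumulant is
\[
\frac{N^r}{r!}\kappa\big((z_{k_l})_{l\in B},w\cdot m_t,\dots,w\cdot m_t\big).
\]
By Lemma \ref{cum}, its coefficients are at most $(L|\bk|)^\gamma N^{1-|B|}$. Every partition other than the one into singletons thus contributes $O((L|\bk|)^\gamma/N)$. Since also $|\E z_k|\le C|k|^\gamma/N$, we get
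\begin{equation}\label{mult}
\Tc_t[z_\bk]=\Big[\prod_{l=1}^j\big(\Tc_t[z_{k_l}]-\E z_{k_l}\big)\Big]_q+O\big((L|\bk|)^\gamma/N\big).
\end{equation}
The factors have no constant term, so the main term vanishes if $j>q$. If $j\le q$ and $|\bk|\le L$, it is the image under $\Cc_t$ of the monomial with index $\bk$. In all cases its norm is at most $(L|\bk|)^\gamma$.

\emph{Step 3: summation.} Use \eqref{taylor} with $\nu=\mu_t$, $\mu=\mu_t^N$ and $Q=2q+1$. Lemma \ref{cum} gives $\E|\Rem|\le C\|F\|_\gamma N^{-q-1}$. Since the entries of $m_t$ are bounded,
\[
|\Tc_t[\Rem]|\le CN^q\,\E|\Rem|\le C\|F\|_\gamma/N .
\]
Now sum \eqref{mult} against $c_\bk$. Together with $F(\mu_t)$, the main terms with $|\bk|\le L$ give $\Cc_tP_t[F]$. Those with $|\bk|>L$ add up to at most $C_sL^{\gamma-s}\|F\|_{s+\gamma}$. The error terms add up to at most $L^\gamma\|F\|_\gamma/N$. Applying $\Cc_t^{-1}$ proves \eqref{repeq}. \hfill$\Box$

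\section{Proofs of the statistical bounds}

\subsection{Proof of Proposition \ref{var}}\label{app:var}

Let $\Xi_l=N^{-1}\sum_{i\le N}\tilde\xi_l^i$. By exchangeability, $\E\hat\kappa=N^r(r+1)^{-1}\E\prod_l\Xi_l$. A joint cumulant of $u$ of the $\Xi_l$ equals $\sum_j\omega^{ju}$ times the corresponding cumulant of the $\bar\xi_l$. This factor is $0$ for $1\le u\le r$, and $r+1$ for $u=r+1$. Hence $\E\prod_l\Xi_l=(r+1)\kappa(\bar\xi_0,\dots,\bar\xi_r)$, which proves the first claim.

For $r=0$, the second claim follows from $|\hat\kappa|\le B$ and $N^{2q}\ge n^{q+1}$. Let $r\ge1$. Given the unordered values $(\xi_l^i)_{i\le N}$, the first $n$ form a sample without replacement. Hoeffding's inequality \cite{Ho} for such samples gives
\begin{equation}\label{hoef}
\Big\|\sum_{i\le n}(\xi_l^i-\E\xi_l^i)\Big\|_{L^{2r+2}}\le CB\sqrt n+n\|\bar\xi_l-\E\bar\xi_l\|_{L^{2r+2}}\le CB\sqrt n .
\end{equation}
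Because $\sum_j\omega^j=0$, the same bound holds for $\sum_{i\le n}\tilde\xi_l^i$.

Group the terms of \eqref{est} according to which indices coincide. By inclusion--exclusion, each group is its weight times a fixed linear combination of products
\[
\prod_{S\in\mathcal Q}\ \sum_{i\le n}\ \prod_{l\in S}\tilde\xi_l^i,
\]
where $\mathcal Q$ is a partition of $\{0,\dots,r\}$. A singleton $S$ contributes $CB\sqrt n$ in $L^{2r+2}$. A larger block contributes at most $CB^{|S|}n\le C(B\sqrt n)^{|S|}$. By H\"older's inequality, each product has $L^2$ norm at most $C(B\sqrt n)^{r+1}$. Finally, $(N)_p/(n)_p\le C(N/n)^{r+1}$. Therefore
\[
\E|\hat\kappa|^2\le CB^{2r+2}N^{2r}/n^{r+1},
\]
and $N^{2r}/n^{r+1}$ increases with $r$. \hfill$\Box$

\subsection{Proof of Theorem \ref{jet}}\label{app:jet}

Since $d_q$ is bounded on $\Mc$, we may assume that $\bar\eps_q$ is small, and return any model otherwise. In particular $K\ge\eps_q^{-2}\ge2(q+1)$. We assume $N\ge L^{\gamma_0}$, which the final choice of $L$ will ensure.

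\emph{Step 1: the first half.} By Lemma \ref{cum}, Proposition \ref{var} applies with $B=L^\gamma$ to the variables $e_k(X_t^i)$ and $e_k(X_t^i)h(t,X_t^i,\mu_t^N)$, for $|k|\le L$. Thus the estimate $\hat\Psi_t$ of $\Psi_t$ satisfies $\E|\hat\Psi_t-\Psi_t|^2\le L^\gamma\eps_q^2$. We also have
\[
\|B_t-\Cc_t^{-1}\|\le L^\gamma|\hat\Psi_t-\Psi_t| .
\]
When $|\hat\Psi_t-\Psi_t|$ is below a suitable negative power of $L$, this follows from a Neumann series. Otherwise it follows from $\|B_t\|+\|\Cc_t^{-1}\|\le3L^{\gamma_0}$. Hence $\E\|B_t-\Cc_t^{-1}\|^2\le L^\gamma\eps_q^2$ for every $t$.

\emph{Step 2: the second half.} Condition on the first half. By \eqref{H} and Proposition \ref{var}, the entry $\int\ell_jB_t\hat\Tc^{h,k}(\d t)$ has mean
\[
\int_0^T\ell_j(t)\,B_t\,\Tc_t\big[F_t^{h,k}(\mu_t^N)\big]\,\d t .
\]
By the same proposition, its finite variation part has variance at most $L^\gamma\eps_q^2$.

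For the martingale part, write \eqref{est} as $\sum_{i\le n}w_t^i\tilde\xi_0^i$, with adapted weights $w_t^i$. By orthogonality, the expected bracket density for one group is at most $C\,\E\sum_i|w_t^i|^2$. This last expectation is the second moment of \eqref{est} when the $\tilde\xi_0^i$ are replaced by independent random signs. Such signs are bounded and satisfy \eqref{hoef}, so the proof of Proposition \ref{var} bounds it by $L^\gamma N^{2q}/n^{q+1}$. After averaging over groups, the martingale part also has variance at most $L^\gamma\eps_q^2$. The terminal entries are treated in the same way, without a martingale.

For $|k|\le\sqrt L$ we have $\|F_t^{h,k}\|_s\le C_sL^{s/2}$, and hence $|\Tc_t[F_t^{h,k}(\mu_t^N)]|\le L^\gamma$. Step 1, Theorem \ref{rep} and the definition of $\hat M$ now give, for every $s$,
\begin{equation}\label{perr}
\E\big[|\mathbf p(\hat M)-\mathbf p(M)|^2\big]^{1/2}\le2\,\E\big[|\hat{\mathbf p}-\mathbf p(M)|^2\big]^{1/2}+\bar\eps_q\le C_sL^\gamma\big(\bar\eps_q+L^{-s/2}\big).
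\end{equation}

\emph{Step 3: from $\mathbf p$ to $d_q$.} Set $z_k=0$ for $|k|>L^{1/4}$, and consider the polynomial in $z$
\[
\Phi^h(t,x)=\big[h(t,x,\mu_t+z\cdot e)\,(\mu_t+z\cdot e)(x)\big]_q .
\]
Its $k$-th Fourier coefficient in $x$ is $P_t[F_t^{h,k}]$, restricted to these $z$. As functions of $(t,x)$, its coefficients have $C^s$ norms at most $C_sL^{s/4}$. Their Legendre--Fourier expansions up to degree $\sqrt L$ are part of $\mathbf p(M)$, and approximate them uniformly within $C_sL^{\gamma-s/4}$.

For $h=1$, the constant coefficient of $\Phi^h$ is $\mu_t(x)$. Since $\mu_t\ge c$, division by $(\mu_t+z\cdot e)(x)$ is a Lipschitz operation on these truncated series. It yields the Fourier coefficients in $y$ of $\delta^jh(t,x,\mu_t)$, for $j\le q$, up to frequency $L^{1/4}$. The higher frequencies contribute at most $C_sL^{\gamma-s/4}$. The same applies to $g$. Therefore, for all $M,M'\in\Mc$,
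\[
d_q(M,M')\le C_sL^\gamma\big(|\mathbf p(M)-\mathbf p(M')|+L^{-s/4}\big).
\]

With \eqref{perr}, this bounds the $L^2$ norm of $d_q(\hat M,M)$ by $C_sL^\gamma(\bar\eps_q+L^{-s/4})$, where $\gamma\ge\gamma_0$ does not depend on $s$. Take $L=\lfloor\bar\eps_q^{\,-\eta/\gamma}\rfloor$ and $s\ge4\gamma/\eta$. Then $L^{\gamma_0}\le1/\bar\eps_q\le N$, and the bound is $C\bar\eps_q^{\,1-\eta}$. \hfill$\Box$

\subsection{Proofs of Theorems \ref{grad}(i) and \ref{opt}(i)}\label{app:ctrl}

We use the standard interpolation inequality. For functions on a ball or a torus which are bounded in every $C^s$, it gives
\begin{equation}\label{interp}
\|u\|_{C^j}\le C\|u\|_\infty^{1-\eta}.
\end{equation}
Since $\eta$ is arbitrary, finitely many such losses are absorbed by renaming it.

\begin{Lemma}\label{stab}
Let $M,M'\in\Mc$, and let $\pi$ be a policy, under either alternative of Assumption \ref{assPi}. Let $\nu,\nu'$ be the flows of $\pi$ in the two models, and set
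\[
\Delta=\|\mu_0-\mu_0'\|_\infty+\max_h\sup_t\|(h-h')(t,\cdot,\nu_t')\|_{C^1(\T)} .
\]
Then $\sup_t\|\nu_t-\nu_t'\|_{L^2}+|J_M(\pi)-J_{M'}(\pi)|\le C\Delta$, with $C$ independent of $q$ and $\eta$. Moreover, $\sup_t\|\mu_t^{\pi_\theta}-\mu_t\|_{L^2}\le C|\theta|$.
\end{Lemma}

\noindent{\bf Proof.} Write \eqref{FP} as
\[
\partial_t\nu=\mathrm{div}\big(\tfrac12\Sigma_\pi\nabla\nu+v\nu\big),\qquad v=\tfrac12\mathrm{div}\,\Sigma_\pi-b_\pi .
\]
Under either alternative, $\Sigma_\pi$ and $v$ are bounded, and Lipschitz in the measure for the $L^1$ norm. The energy estimate gives $\int_0^T\|\nu_t'\|_{H^1}^2\d t\le C$. Testing the equation for $u=\nu-\nu'$ against $u$ and using ellipticity, we find
\[
\frac{\d}{\d t}\|u_t\|_{L^2}^2\le C\|u_t\|_{L^2}^2+C\big(\Delta+\|u_t\|_{L^2}\big)^2\|\nu_t'\|_{H^1}^2 .
\]
Gronwall's lemma bounds $u$, and the bound on the costs follows. The same computation, applied to $\pi_\theta$ and $\pi_0$ in one model, gives the last claim. It also shows, by a fixed point argument, that \eqref{FP} is well posed for these policies. \hfill$\Box$

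\begin{Lemma}\label{smooth}
Let $\J_M^N(\theta)$ be the expected cost of one agent in \eqref{sys}, entropy included. Then $\J_M^N$ and $\J_M$ are bounded in every $C^s$, uniformly in $M$ and $N$, and $\|\J_M^N-\J_M\|_{C^q}\le CN^{\eta-1}$.
\end{Lemma}

\noindent{\bf Proof.} Realise the states with coefficients $b_{\pi_\theta}$ and $\Sigma_{\pi_\theta}^{1/2}$, using the same noise for all $\theta$. Consider a coefficient or cost of agent $i$, or one of its $\theta$-derivatives, as a function of $(x^1,\dots,x^N)$. By H\"older's inequality, its $j$-th differential on vectors $v_1,\dots,v_j$ is at most
\[
C\prod_{l=1}^j\Big(|v_l^i|+\Big(\frac1N\sum_{i'}|v_l^{i'}|^j\Big)^{1/j}\Big).
\]
Differentiate the system $j$ times in $\theta$. The resulting equation is linear in the derivative of order $j$, with a source made of products of lower derivatives. Induction on $j$, with the Burkholder--Davis--Gundy and Gronwall inequalities, gives $\sup_{i,t}\|\nabla_\theta^jX_t^i\|_{L^p}\le C_{j,p}$ for all $j,p\ge1$. This bounds the derivatives of $\J_M^N$. Lemma \ref{cum} gives $\|\J_M^N-\J_M\|_\infty\le C/N$. Thus $\J_M$ inherits the bounds, and \eqref{interp} concludes the proof. \hfill$\Box$

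\medskip
\noindent\emph{Step 1: the optimum.} Let $\rho=0$ and $\Delta=d_q(\hat M,M)$. Let $\hat h$ denote the coefficients of $\hat M$, and $\hat\mu$ its flow under $\pi_0$. Write $\hat h-h=p_h+r_h$, where $p_h$ is the Taylor polynomial of degree $q$ in the measure at $\hat\mu_t$.

Since $\|\hat\mu-\mu\|_\infty\le\Delta$, the kernels of $p_h$ are $O(\Delta)$. Hence $|p_h|\le C\Delta$ on the whole of $\Pc$, and \eqref{interp} gives $\|p_h(t,\cdot,\mu)\|_{C^1}\le C\Delta^{1-\eta}$. Also, $\|r_h(t,\cdot,\mu)\|_{C^1}\le\Ec_q(M)+\Ec_q(\hat M)$. By Lemma \ref{stab},
\[
\sup_{\pi\in\Pi}|J_M(\pi)-J_{\hat M}(\pi)|\le C\Delta^{1-\eta}+\tfrac12C_0\sup_{\Mc'}\Ec_q .
\]
The loss of $\hat\pi$ is at most twice this quantity plus $\bar\eps_q$. Theorem \ref{jet} now proves Theorem \ref{opt}(i).

\medskip
\noindent\emph{Step 2: derivatives when $\rho\le\sqrt n/N$.} We use only $\pi_0$, which changes $\eps_q$ by a factor of at most $2^q$. Run Algorithm 1 with $\Mc'=\Mc$, and set $\hat G=\nabla_\theta^q\J_{\hat M}(0)$. By Theorem \ref{jet}, it suffices to bound the error by $C\Delta^{1-\eta}$. By Lemma \ref{smooth}, we may assume that $\Delta$ is small.

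Let $\tilde M$ have coefficients $h+p_h$ and initial law $\hat\mu_0$. It satisfies Assumption \ref{ass} for a larger fixed sequence $R$. Lemmas \ref{stab} and \ref{smooth} and \eqref{interp} give
\[
\|\J_{\tilde M}-\J_M\|_{C^q}\le C\Delta^{1-\eta}.
\]
The coefficients of $\hat M$ and $\tilde M$ differ by $r_h$. The flow of $\pi_\theta$ in $\hat M$ is within $C|\theta|$ of $\hat\mu$, so along that flow $r_h$ is $O(|\theta|^{q+1})$ in $C^1(\T)$. By Lemma \ref{stab}, $\J_{\hat M}(\theta)-\J_{\tilde M}(\theta)=O(|\theta|^{q+1})$. These two functions thus have the same $q$-th derivative at $0$, which gives the required bound.

\medskip
\noindent\emph{Step 3: derivatives when $\rho>\sqrt n/N$.} We may assume $\eps_q\le1$, and we use classical finite differences. Under $\pi_\theta$, the average cost of the recorded agents has mean $\J_M^N(\theta)$. Its variance is at most $C/n$, by Lemma \ref{cum} and \eqref{hoef}.

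Fix a difference formula for $\nabla^q$ at $0$, with nodes in the unit ball, which is exact on polynomials of degree less than $q+s$. Scale it by $u\le\rho$, and share the episodes equally among its nodes. This is possible since $K\ge C$. The resulting $L^2$ error for $\nabla^q\J_M^N(0)$ is at most
\[
C_s\big(u^s+u^{-q}(Kn)^{-1/2}\big).
\]
With $u=\rho\,\eps_q^{\eta/q}$ and $s\ge q/\eta$, this is at most $C\eps_q^{1-\eta}$. Lemma \ref{smooth} completes the proof of Theorem \ref{grad}(i). \hfill$\Box$

\subsection{Proof of Proposition \ref{KL}}\label{app:KL}

Let $\bar\rho=\rho+\sqrt n/N$. By the chain rule for relative entropy, it suffices to bound the entropy of one episode by $Cn\beta^2\bar\rho^{2q}$, for each fixed $|\theta|\le\rho$.

\emph{Step 1: a filtering problem.} The first coordinates of the agents are independent, and their law does not depend on $\beta$. Let $\Gc$ be generated by the initial states of the recorded agents and the first components of their $Y^{i,a}$. Set $Z_t=\mathrm{Re}\,\zeta(\mu_t^N)^q$. Given $\Gc$, the rest of the record is equivalent to the process $O=(O^{i,a})_{i\le n,\,a\in A}$ with
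\[
\d O_t^{i,a}=\beta\,\pi_\theta(a|t,X_t^i)^{1/2}Z_t\,\d t+\d W_{2,t}^{i,a}.
\]
The noise is independent of $(\Gc,Z)$, and the factors $\pi_\theta(a|t,X_t^i)$ are $\Gc$-measurable. By the innovation representation and Girsanov's theorem, the relative entropy equals
\[
\frac{n\beta^2}2\int_0^T\E[\hat Z_t^2]\,\d t,\qquad\hat Z_t=\E[Z_t\,|\,\Gc,O_{[0,t]}],
\]
with expectations under $M_\beta$. We split $\hat Z_t=\bar Z_t+\psi$, where $\bar Z_t=\E[Z_t|\Gc]$.

\emph{Step 2: information carried by $\Gc$.} Write $\zeta(\mu_t^N)=\zeta'+\zeta''$, for the contributions of the recorded and unrecorded agents. By \eqref{dens}, $|\E e^{\mathrm ikX_{1,t}^i}|\le C\rho$ for all $k\ge1$. Thus $\|\zeta'\|_{L^{2q}}\le C\bar\rho$. Expanding according to the number $p$ of distinct agents gives, for $1\le j\le q$,
\[
|\E(\zeta'')^j|\le C\sum_{p=1}^jN^{p-j}\rho^p\le C\bar\rho^{\,j}.
\]
Since $\zeta''$ is independent of $\Gc$, the binomial formula yields $\E[\bar Z_t^2]\le C\bar\rho^{2q}$.

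\emph{Step 3: information carried by $O$.} Let $V=Z_t-\bar Z_t$, and let $\Lambda_Z$ be the Gaussian law of $O$ given $(\Gc,Z)$. Let $Z^*$ be a conditionally independent copy of $Z$ given $\Gc$. We have $\psi=\E[V|\Gc,O_{[0,t]}]$ and $\E[V|\Gc]=0$. Hence
\[
\E[\psi^2]=\E[V\psi]=\E\Big[V\int\psi\,\d(\Lambda_Z-\Lambda_{Z^*})\Big].
\]
The squared Hellinger distance $\int(\sqrt{\d\Lambda_Z}-\sqrt{\d\Lambda_{Z^*}})^2$ is at most the relative entropy $\frac12n\beta^2\int_0^T|Z_u-Z^*_u|^2\d u$. By the Cauchy--Schwarz inequality,
\[
\Big|\int\psi\,\d(\Lambda_Z-\Lambda_{Z^*})\Big|^2\le n\beta^2\int_0^T|Z_u-Z_u^*|^2\d u\ \int\psi^2\,\d(\Lambda_Z+\Lambda_{Z^*}).
\]
The last integral has mean $2\E[\psi^2]$. A second application of the Cauchy--Schwarz inequality gives
\[
\E[\psi^2]\le2n\beta^2\,\E\Big[V^2\int_0^T|Z_u-Z_u^*|^2\d u\Big]\le Cn\sup_u\|Z_u-\E Z_u\|_{L^4}^4 .
\]
Now $\zeta(\mu_u^N)$ is an average of $N$ independent bounded variables with mean $O(\rho)$. It follows that
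\[
\|Z_u-\E Z_u\|_{L^4}\le CN^{-1/2}(\rho+N^{-1/2})^{q-1}.
\]
Since $n/N^2\le\bar\rho^2$ and $(\rho+N^{-1/2})^2\le2\bar\rho$, we obtain $\E[\psi^2]\le C\bar\rho^{2q}$. Together with Steps 1 and 2, this proves the proposition. \hfill$\Box$

\begin{thebibliography}{99}\small
\bibitem{BK} E. Bayraktar and A. D. Kara. Learning with linear function approximations in mean-field control. arXiv:2408.00991.
\bibitem{BT} C. Bender and N. T. Thuan. Continuous time reinforcement learning: a random measure approach. Preprint, 2024.
\bibitem{BD} A. Bernou and M. Duerinckx. Uniform-in-time estimates on corrections to mean field for interacting Brownian particles. arXiv:2405.19306.
\bibitem{CD} R. Carmona and F. Delarue. {\it Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.
\bibitem{CST} J.-F. Chassagneux, L. Szpruch and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. {\it Ann. Appl. Probab.} 32, 2022. arXiv:1901.02556.
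\bibitem{CEY} M. Cortez-Rodriguez, M. Eichhorn and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. {\it J. Causal Inference} 11, 2023.
\bibitem{DMH} L. Della Maestra and M. Hoffmann. Nonparametric estimation for interacting particle systems: McKean--Vlasov models. arXiv:2011.03762.
\bibitem{D} M. Duerinckx. On the size of chaos via Glauber calculus in the classical mean-field dynamics. {\it Comm. Math. Phys.} 382, 2021.
\bibitem{FGLPS} N. Frikha, M. Germain, M. Lauri\`ere, H. Pham and X. Song. Actor-critic learning for mean-field control in continuous time. arXiv:2303.06993.
\bibitem{G} I. J. Good. A new formula for cumulants. {\it Math. Proc. Cambridge Philos. Soc.} 78, 1975.
\bibitem{HR} E. Hess-Childs and K. Rowan. Higher-order propagation of chaos in $L^2$ for interacting diffusions. Preprint, 2023.
\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58, 1963.
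\bibitem{HHK} J. Huang, N. He and A. Krause. Model-based RL for mean-field games is not statistically harder than single-agent RL. arXiv:2402.05724.
\bibitem{JMHP} A. Jamal, S. Mekkaoui, Y. Hafsi and H. Pham. Randomized transport maps for model-free policy-gradient mean-field control. arXiv:2610.11619.
\bibitem{JZ} Y. Jia and X. Y. Zhou. Policy gradient and actor-critic learning in continuous time and space: theory and algorithms. {\it J. Mach. Learn. Res.} 23, 2022.
\bibitem{Ku} R. Kubo. The fluctuation-dissipation theorem. {\it Rep. Prog. Phys.} 29, 1966.
\bibitem{L} D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. {\it Probab. Math. Phys.} 4, 2023.
\bibitem{LS} V. P. Leonov and A. N. Shiryaev. On a method of calculation of semi-invariants. {\it Theory Probab. Appl.} 4, 1959.
\bibitem{LMT} F. Lu, M. Maggioni and S. Tang. Learning interaction kernels in stochastic systems of interacting particles from multiple trajectories. {\it Found. Comput. Math.} 22, 2022.
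\bibitem{MPR} M. Meunier, H. Pham and C. Reisinger. Model-free policy gradient for discrete-time mean-field control. arXiv:2601.11217.
\bibitem{PW} H. Pham and X. Warin. Actor critic learning algorithms for mean-field control with moment neural networks. arXiv:2309.04317.
\bibitem{Ts} A. B. Tsybakov. {\it Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WZZ} H. Wang, T. Zariphopoulou and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. {\it J. Mach. Learn. Res.} 21, 2020.
\bibitem{WSL} X. Wang, I. Seroussi and F. Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852.
\bibitem{WY} X. Wei and X. Yu. Continuous-time q-learning for mean-field control problems. arXiv:2306.16208.
\end{thebibliography}

\end{document}
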